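# Semi-Stochastic Gradient Descent with Unknown Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konečný and Richtárik proved that S2GD minimizes a $\mu$-strongly convex average of $n$ convex $L$-smooth functions using $O((n+L/\mu)\log(1/\varepsilon))$ stochastic gradients. Later methods are faster, but they either pay for the largest of the individual smoothness constants $L_1,\dots,L_n$ or must be given all of them. We propose a method that is given none. Apart from logarithmically many start-up passes, its expected work is
$$O\Big(\Big(n+\sum_{i}\sqrt{L_i/(n\mu)}\Big)\log(1/\varepsilon)+nH\Big),$$
where $H$ is the h-index of the iteration counts of the individual components. This recovers the optimal bound in terms of $\max_iL_i$ and can be smaller by a factor of order $n$. We also prove that no randomized method can avoid the term $nH$, whatever the list of constants. In terms of the average condition number $\bar\kappa\ge n$, the complexity is $\Theta(\sqrt{n\bar\kappa}\log(1/\varepsilon)+n\bar\kappa^{1/3}\log^{2/3}(1/\varepsilon))$.

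## 1 Introduction

Fitting a model to $n$ examples usually leads to the problem
$$\min_{w\in\mathbb R^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$
Here each $f_i$ is convex with an $L_i$-Lipschitz gradient, and $P$ is $\mu$-strongly convex with minimizer $w^*$. By *work* we mean the number of evaluations of the gradients $\nabla f_i$. For a target accuracy $\varepsilon$ we write
$$\ell=\log\frac1\varepsilon,\qquad L_{\max}=\max_iL_i,\qquad \bar L=\frac1n\sum_iL_i,\qquad\kappa=\frac{L_{\max}}\mu,\qquad\bar\kappa=\frac{\bar L}\mu.$$

### 1.1 Motivation

The main theorem on S2GD in Konečný's thesis [1, Theorems 4–6] bounds the work by $O((n+\kappa)\ell)$. Besides the linear dependence on $\kappa$, which has since been improved, it has two limitations.

1. *The worst component sets the rate.* One badly conditioned example slows the method as much as $n$ of them would.
2. *Smoothness must be known.* The stepsize is computed from $L_{\max}$. The concluding chapter of [1] asks for adaptive primal methods with guarantees.

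The usual remedy for the first limitation, importance sampling, aggravates the second because it needs every $L_i$. Global constants are sometimes available. The constants near the solution can be far smaller, and are not known in advance. We determine how much of the benefit of importance sampling can be obtained without this knowledge.

### 1.2 Brief literature review

S2GD is closely related to SVRG [2]. Katyusha [3] reduces the work to $O((n+\sqrt{n\kappa})\ell)$, and Hannah et al. [4] save a further factor $\log(n/\kappa)$ when $\kappa\ll n$. These bounds are optimal as functions of $n$ and $\kappa$ [4, 5, 6]. When all the $L_i$ are known, $\kappa$ can be replaced by $\bar\kappa$ [3, 7], and Jin, Sidford and Tian [8] obtain $\tilde O(n+\sum_i\sqrt{L_i/(n\mu)})$.

Accelerated variance-reduced methods with adaptive stepsizes [9, 10] need no smoothness constant, but their guarantees under uniform sampling involve $L_{\max}$. The sampling distribution has been learned online, both heuristically [11] and with regret guarantees [12]. A different relaxation of uniform smoothness is studied in [13]. To our knowledge, no earlier method without access to the $L_i$ has a guarantee in terms of $\bar\kappa$ that is polynomially better than $n\sqrt{\bar\kappa}\,\ell$, and no lower bound separated known from unknown constants.

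We use several existing ideas:

- Query points are coupled to a snapshot as in [3, 14], and noise is charged to a Bregman divergence from that snapshot, as also in [15].
- Components are evaluated at different frequencies, as in gradient sliding [16] and [8].
- Progress is verified by an accuracy certificate in the sense of [17].
- A hypothesis is kept until the run refutes it, as in [18].
- The outer step uses the momentum damping of [19].
- The lower bound combines the random rotations of [5] with a chain whose links are scattered among the components [6, 20].

The new ingredient is a randomized *audit*. With constant probability, it lets an epoch of $O(n)$ work either certify progress or name a component whose smoothness was underestimated.

### 1.3 Outline

Section 2 describes the method and Section 3 summarizes the results. Section 4 analyzes one epoch and Section 5 bounds the total work. Section 6 proves the lower bound, and Section 7 concludes.

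## 2 Audited Semi-Stochastic Gradient Descent

The method, aS2GD, takes a starting point $w^0$ and an arbitrary guess $\Delta>0$ of the initial gap $\Delta_0=P(w^0)-P(w^*)$. Put $\bar\Delta=\max\{\Delta,\Delta_0\}$. We call $w$ an *$\varepsilon$-solution* if $P(w)-P(w^*)\le\varepsilon\bar\Delta$. For $\Delta\le\Delta_0$ this is the criterion of [1], and Section 5 shows how to compute such a guess.

**Assumption 1.** $P$ is $\mu$-strongly convex for a known $\mu>0$.

**Assumption 2.** Each $f_i$ is convex and differentiable on $\mathbb R^d$. Its gradient is $L_i$-Lipschitz on the ball $\mathcal B$ with center $w^*$ and radius $9\sqrt{\bar\Delta/\mu}$. The numbers $L_i>0$ are not given to the method.

### 2.1 One epoch

Let $M=400^2$, and let $m$ be the power of two with $4n\le m<8n$. An epoch receives two points $w,z$, a radius $R>0$, a momentum parameter $s>0$, and *rates* $K_i\in\{1,2,4,\dots\}$ with $\sum_iK_i\le m$. Define
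$$\Lambda=\frac{n\mu}{Ms^2},\qquad\hat L_i=K_i^2\Lambda,\qquad h=\frac{Ms}{24m\mu}.$$
Let $\Pi$ be the projection onto the ball with center $z$ and radius $R$.

The epoch presumes that $f_i$ is $\hat L_i$-smooth and tests this in two ways.

- **Check**$(i,x,y)$ tests whether $\|\nabla f_i(x)-\nabla f_i(y)\|\le\hat L_i\|x-y\|$. If not, the epoch stops and reports a *violation by $i$*.
- **Probe**$(i,x,y)$ performs Check$(i,x,y)$ and then Check$(i,x,x')$, where $x'=x-(\nabla f_i(x)-\nabla f_i(y))/(2\hat L_i)$.

The inner loop produces points $z^0,\dots,z^{m-1}$. Their running averages are
$$\bar w^t=\frac1{\alpha_t}\Big(w+\frac sm\sum_{r<t}z^r\Big),\qquad\alpha_t=1+\frac{st}m,\qquad 0\le t\le m.$$
Component $i$ divides $\{0,\dots,m-1\}$ into $K_i$ consecutive *slots* of length $m/K_i$. We write $\sigma=(i,a,b)$ for its slot $\{a,\dots,b-1\}$, and $\bar z_\sigma$ for the mean of $z^t$ over this slot. During the slot, $f_i$ uses the snapshot $\bar w^a$ and the query points
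$$x_i^t=\frac1{\alpha_b}\Big(\alpha_a\bar w^a+\frac s{K_i}z^t\Big).\tag{2}$$
Note that $\alpha_b=\alpha_a+s/K_i$ and $\alpha_b(\bar w^b-x_i^t)=\frac s{K_i}(\bar z_\sigma-z^t)$.

**Algorithm 1 (one epoch).**

1. *Inner loop.* Set $y^0=z$. For $t=0,\dots,m-1$:
   - For each $i$ whose slot starts at $t$, set $c_i=\nabla f_i(\bar w^t)$.
   - Set $z^t=\Pi\big(y^t-\frac hn\sum_ic_i\big)$.
   - Draw one index, choosing $i$ with probability $K_i/m$. With the remaining probability draw none and set $y^{t+1}=z^t$.
   - If $i$ was drawn and its current slot starts at $a$, perform Check$(i,x_i^t,x_i^a)$ and set $y^{t+1}=\Pi\big(z^t-\frac{hm}{nK_i}(\nabla f_i(x_i^t)-c_i)\big)$.

2. *Audit.* Independently for each slot $\sigma=(i,a,b)$, draw a time $t_\sigma$ uniformly from the slot. Put $x_\sigma=x_i^{t_\sigma}$ and $z_\sigma=z^{t_\sigma}$. Perform Check$(i,x_\sigma,x_i^a)$, Probe$(i,\bar w^a,x_\sigma)$ and Probe$(i,x_\sigma,\bar w^b)$.

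3. *Output.* Write $g_\sigma=\nabla f_i(x_\sigma)$, $g_\sigma^-=\nabla f_i(\bar w^a)$ and $g_\sigma^+=\nabla f_i(\bar w^b)$. Return $w'=\bar w^m$, $g=\frac1n\sum_\sigma g_\sigma/K_i$ and
$$Q=sR\|g\|+\frac1n\sum_\sigma\Big[\frac s{K_i}\big(\langle g_\sigma,z_\sigma-z\rangle+\langle g_\sigma^+,\bar z_\sigma-z_\sigma\rangle\big)-\frac{\|g_\sigma-g_\sigma^-\|^2+\|g_\sigma-g_\sigma^+\|^2}{4\hat L_i}\Big].\tag{3}$$

In sums over $\sigma$, the index $i$ is the component that owns the slot. The epoch is *accepted* if it reports no violation and $Q\le\mu R^2/8$. It evaluates at most one gradient per inner step and six per slot, so its work is at most $7m<56n$.

### 2.2 aS2GD

**Algorithm 2 (aS2GD).** Set $w=z=w^0$ and $R^2=4\Delta/\mu$. For $T=1,2,4,\dots$, run the following *stage*.

1. Set $s=2\big((3/\varepsilon)^{1/T}-1\big)$ and $K_i=1$ for all $i$.
2. While $\sum_iK_i\le m$, run Algorithm 1 and act on its outcome.
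   - *Violation by $i$.* Set $K_i\leftarrow\max\{2K_i,\ m/(4T)\}$.
   - *Acceptance.* Let $\beta=\min\{1,\mu R/(s\|g\|)\}$, with $\beta=1$ if $g=0$. Replace $(w,z)$ by
   $$w^+=\frac{(1-\beta)w+\beta(1+s)w'}{1+\beta s},\qquad z^+=\frac{z-\beta sg/\mu+(\beta s/2)w^+}{1+\beta s/2}.\tag{4}$$
   If $\beta<1$, call the step *short* and set $R^2\leftarrow2R^2$. Otherwise call it *full* and set $R^2\leftarrow R^2/(2+s)$. After the $T$-th full step of the stage, return $w$.
   - *Neither.* Change nothing.

## 3 Summary of Results

Define
$$\tau(L)=\frac{\ell}{\log\big(1+\sqrt{n\mu/L}\big)},\qquad L_{1/2}=\Big(\frac1n\sum_i\sqrt{L_i}\Big)^2\le\bar L.$$
One may read $\tau(L_i)$ as the number of iterations needed to minimize $\frac1nf_i+\frac\mu2\|\cdot\|^2$ on its own. Since $\frac x{1+x}\le\log(1+x)\le x$,
$$\ell\sqrt{L/(n\mu)}\le\tau(L)\le\ell\big(1+\sqrt{L/(n\mu)}\big).\tag{5}$$
Let $H\in\{0,\dots,n\}$ be the *h-index* of these numbers: the largest $k$ such that $\tau(L_i)\ge k$ for at least $k$ indices $i$.

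1. **Complexity.** The output of aS2GD is always an $\varepsilon$-solution. If $\Delta\ge\Delta_0$, its expected work is
$$O\big(n+n\tau(L_{1/2})+nH\big)\le O\Big(\Big(n+\sum_i\sqrt{\frac{L_i}{n\mu}}\Big)\ell+nH\Big).\tag{6}$$
With no information about $\Delta_0$, the criterion of [1] is met at an additional start-up cost $O(n\log2\bar\kappa)$. See Theorem 7 and the comments after it.

2. **Comparison with existing results.** Both $\tau(L_{1/2})$ and $H$ are at most $\tau(L_{\max})$, so (6) implies the optimal bounds in terms of $\kappa$. It can be much smaller. If one constant equals $n^3\mu$ and the others equal $n\mu$, then (6) is $O(n\ell)$. The bound for Katyusha is of order $n^2\ell$, or $n^{3/2}\ell$ when it is given all the constants.

| Method | Smoothness information | Work |
|---|---|---|
| S2GD [1] | $L_{\max}$ | $(n+\kappa)\ell$ |
| Best of [3] and [4] | $L_{\max}$ | $n+n\tau(L_{\max})$ |
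| The same with importance sampling | all $L_i$ | $n+n\tau(\bar L)$ |
| Jin, Sidford and Tian [8] | all $L_i$ | $\tilde O\big(n+\sum_i\sqrt{L_i/(n\mu)}\big)$ |
| **aS2GD**, without start-up | **none** | $n+n\tau(L_{1/2})+nH$ |

3. **Optimality.** For every list of constants $L_i\ge2\mu$, any randomized method needs $\Omega(n+\sum_i\tau(L_i)+nH)$ work, even if it is given the list without the labels (Theorem 8). This matches (6) up to a constant factor when $L_{1/2}\ge n\mu$, and when $L_{1/2}\le n^{1-c}\mu$ for a fixed $c>0$. In between, the gap is a factor $O(\log n)$ at most.

4. **Average smoothness.** For $\bar\kappa\ge\max\{n,4\}$, the complexity with unknown constants is $\Theta(\sqrt{n\bar\kappa}\,\ell+n\bar\kappa^{1/3}\ell^{2/3})$ (Corollary 9). At $\bar\kappa=n$ and fixed accuracy this is $n^{4/3}$. The previous bound was $n^{3/2}$, and known constants allow $n$.

5. **Local smoothness.** Only smoothness on $\mathcal B$ is used. For twice continuously differentiable losses, the asymptotic rate is governed by the norms $\|\nabla^2f_i(w^*)\|$.

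## 4 Complexity Analysis: One Epoch

Write $e(x)=P(x)-P(w^*)$ and $D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. We first show that $Q$ certifies progress whether or not the presumed constants $\hat L_i$ are correct.

**Lemma 3.** If an epoch reports no violation, then
$$(1+s)e(w')\le e(w)+s\langle g,z-w^*\rangle-sR\|g\|+Q.\tag{7}$$

*Proof.* Suppose Probe$(i,x,y)$ passes, and let $\delta=\nabla f_i(x)-\nabla f_i(y)$. Then $\|\nabla f_i(x')-\nabla f_i(x)\|\le\|\delta\|/2$. The function $D_i(\cdot,y)$ is convex and nonnegative, so
$$D_i(x,y)\ge\langle\nabla f_i(x')-\nabla f_i(y),x-x'\rangle\ge\frac{\|\delta\|^2}{4\hat L_i}.\tag{8}$$

Fix a slot $\sigma=(i,a,b)$, and let $p$ be the affine tangent of $f_i$ at $x_\sigma$. By (2),
$$\alpha_bf_i(x_\sigma)=\alpha_ap(\bar w^a)+\frac s{K_i}p(z_\sigma).$$
Into this identity we substitute
$$p(\bar w^a)=f_i(\bar w^a)-D_i(\bar w^a,x_\sigma),\qquad p(z_\sigma)\le f_i(w^*)+\langle g_\sigma,z_\sigma-w^*\rangle,$$
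$$\alpha_bf_i(x_\sigma)=\alpha_bf_i(\bar w^b)-\frac s{K_i}\langle g_\sigma^+,\bar z_\sigma-z_\sigma\rangle+\alpha_bD_i(x_\sigma,\bar w^b).$$
As $\alpha_a,\alpha_b\ge1$, we obtain
$$\begin{aligned}\alpha_bf_i(\bar w^b)-\alpha_af_i(\bar w^a)-\frac s{K_i}f_i(w^*)\le{}&\frac s{K_i}\big(\langle g_\sigma,z_\sigma-w^*\rangle+\langle g_\sigma^+,\bar z_\sigma-z_\sigma\rangle\big)\\&-D_i(\bar w^a,x_\sigma)-D_i(x_\sigma,\bar w^b).\end{aligned}$$
Bound both divergences by (8), sum over all slots and divide by $n$. The left side telescopes to $(1+s)e(w')-e(w)$. By (3), the right side becomes $Q-sR\|g\|+s\langle g,z-w^*\rangle$. ∎

We measure progress by
$$\Psi=e(w)+\frac\mu2\|z-w^*\|^2,\qquad\Phi=\Psi+\frac{\mu R^2}4.$$

**Lemma 4.** A short step gives $\Phi^+\le\Phi$. A full step gives $\Phi^+\le\Phi/(1+s/2)$.

*Proof.* Let $z'=z-\beta sg/\mu$. Since $\beta s\|g\|\le\mu R$,
$$\frac\mu2\|z'-w^*\|^2\le\frac\mu2\|z-w^*\|^2-\beta s\langle g,z-w^*\rangle+\frac12\beta sR\|g\|.$$
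From (4), convexity and the inequality $\frac\mu2\|w^+-w^*\|^2\le e(w^+)$, we have
$$(1+\beta s)e(w^+)\le(1-\beta)e(w)+\beta(1+s)e(w'),$$
$$\Big(1+\frac{\beta s}2\Big)\frac\mu2\|z^+-w^*\|^2\le\frac\mu2\|z'-w^*\|^2+\frac{\beta s}2e(w^+).$$
Add these three inequalities and $\beta$ times (7). Using $Q\le\mu R^2/8$, we get
$$\Big(1+\frac{\beta s}2\Big)\Psi^+\le\Psi+\frac{\mu R^2}8-\frac12\beta sR\|g\|.$$
In a short step $\beta s\|g\|=\mu R$, so $\Phi^+\le\Psi-\frac38\mu R^2+\frac12\mu R^2\le\Phi$. In a full step, $(1+s/2)\Phi^+\le\Psi+\frac18\mu R^2+\frac18\mu R^2=\Phi$. ∎

Next we need a vector form of the Dubins–Savage inequality [21].

**Lemma 5.** Let $S$ be a finite sum of square-integrable martingale differences in a Euclidean space. Let $W$ be the sum of their conditional second moments. For every $b>0$,
$$\Pr\big(\|S\|>20b+W/b\big)\le1/4.$$

*Proof.* Stop the martingale just before the accumulated conditional second moments exceed $v$. Chebyshev's inequality then gives $\Pr(\|S\|>r,\ W\le v)\le v/r^2$.

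Put $a=20b$. The part of the event on which $W\le ab$ has probability at most $b/a$. For $j\ge1$, on the part where $2^{j-1}ab<W\le2^jab$ we have $\|S\|>2^{j-1}a$, so this part has probability at most $2^{2-j}b/a$. The total is $5b/a=1/4$. ∎

The following result is the core of the analysis. It uses neither smoothness nor convexity.

**Theorem 6.** For any input, Algorithm 1 is accepted or reports a violation with probability at least $3/4$.

*Proof.* **Step 1: a run that never stops.** For $t$ in a slot $(i,a,b)$, let $G_i^t=\nabla f_i(x_i^t)$ if Check$(i,x_i^t,x_i^a)$ would pass, and $G_i^t=\nabla f_i(x_i^a)$ otherwise. Consider a modified epoch that performs no checks and uses $G_i^t$ in place of $\nabla f_i(x_i^t)$, both in the inner loop and in $g_\sigma$.

With the same random draws, the real epoch either reports a violation or computes the same $Q$ as the modified one. It therefore suffices to show that the modified epoch has $Q\le\mu R^2/8$ with probability at least $3/4$. From now on we consider only the modified epoch.

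**Step 2: normalization.** Put
$$\gamma=\frac{\mu R^2}M=\frac{\Lambda s^2R^2}n,\qquad\omega_i=\frac{sR}{nK_i\gamma},\qquad\text{so that}\quad\omega_i^2=\frac1{n\hat L_i\gamma}.$$
Let $u^t=(z^t-z)/R$, and define $u_\sigma,\bar u_\sigma$ from $z_\sigma,\bar z_\sigma$ in the same way. These vectors lie in the unit ball. For $t$ in slot $\sigma$, define
$$X_\sigma^t=\omega_i(G_i^t-g_\sigma^-),\qquad X_\sigma=X_\sigma^{t_\sigma},\qquad Y_\sigma=\omega_i(g_\sigma^+-g_\sigma^-).$$
By (2), $\|x_i^t-x_i^a\|\le2sR/K_i$. The definition of $G_i^t$ therefore gives
$$\|X_\sigma^t-X_\sigma^a\|\le\omega_i\hat L_i\cdot2sR/K_i=2.\tag{9}$$

Let $C^t=\frac{sR}{mn\gamma}\sum_ic_i$, with the $c_i$ as at step $t$. In (3), write $\|g\|=\max_{\|v\|\le1}\langle g,-v\rangle$ and use $\|X\|^2+\|X-Y\|^2\ge\frac13(\|X\|^2+\|Y\|^2)$. This yields
$$\begin{aligned}\frac Q\gamma\le{}&\max_{\|v\|\le1}\Big\{\sum_t\langle C^t,u^t-v\rangle+\sum_\sigma\langle X_\sigma,u_\sigma-v\rangle\Big\}\\&+\sum_\sigma\Big(\langle Y_\sigma,\bar u_\sigma-u_\sigma\rangle-\frac{\|X_\sigma\|^2+\|Y_\sigma\|^2}{12}\Big).\end{aligned}\tag{10}$$

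**Step 3: the inner loop.** Let $\xi^t=X_\sigma^t$, where $\sigma$ is the current slot of the index drawn at step $t$. If no index is drawn, let $\xi^t=0$. Put $\tilde y^t=(y^t-z)/R$. Then $u^t$ is the projection of $\tilde y^t-C^t/24$ onto the unit ball, and $\tilde y^{t+1}$ is the projection of $u^t-\xi^t/24$. Hence, for $\|v\|\le1$,
$$\langle C^t,u^t-v\rangle\le12\big(\|\tilde y^t-v\|^2-\|u^t-v\|^2\big),$$
$$\langle\xi^t,\tilde y^{t+1}-v\rangle\le12\big(\|u^t-v\|^2-\|\tilde y^{t+1}-v\|^2\big).$$
Moreover, $\langle\xi^t,u^t-\tilde y^{t+1}\rangle\le\psi^t$, where $\psi^t=\min\{\|\xi^t\|^2/24,\ 2\|\xi^t\|\}$. Summing over $t$ and using $\tilde y^0=0$ gives
$$\sum_t\langle C^t,u^t-v\rangle\le12+\sum_t\big(\psi^t-\langle\xi^t,u^t-v\rangle\big).\tag{11}$$

**Step 4: the audit cancels the inner loop.** Define vectors in $\mathbb R\times\mathbb R^d$ by
$$Z^t=\big(\psi^t-\langle\xi^t,u^t\rangle,\ \xi^t\big),$$
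$$Z_\sigma=\Big(\langle X_\sigma,u_\sigma\rangle+\langle Y_\sigma,\bar u_\sigma-u_\sigma\rangle-\tfrac1{12}\|X_\sigma\|^2,\ -X_\sigma\Big).$$
Let $(Z',Z'')$ be the sum of all these vectors, and put
$$V=\sum_\sigma\frac{K_i}m\sum_{t\in\sigma}\|X_\sigma^t\|^2,\qquad U=\sum_\sigma\|Y_\sigma\|^2.$$
By (10) and (11), $Q/\gamma\le12+Z'+\|Z''\|-U/12$.

Reveal the draws of the inner loop in order, and then the audit times. Let $S$ be the sum of all $Z^t$ and $Z_\sigma$, each minus its conditional mean.

A time $t$ in a slot $\sigma$ is selected with probability $K_i/m$ by the inner loop, and with the same probability by the audit. Both $X_\sigma^t$ and $u^t$ are determined before either draw. Consequently, in the sum of the conditional means:

- the vector parts cancel;
- the terms $\langle\xi^t,u^t\rangle$ cancel the terms $\langle X_\sigma,u_\sigma\rangle$;
- the terms with $Y_\sigma$ vanish, since $Y_\sigma$ is determined before the audit;
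- the remaining terms contribute at most $V/24-V/12$.

Therefore
$$Q/\gamma\le12-(V+U)/24+\sqrt2\,\|S\|.\tag{12}$$

**Step 5: variances.** Since $\|Z^t\|^2\le10\|\xi^t\|^2$, the conditional variances of the $Z^t$ sum to at most $10V$.

Now condition on the inner loop, and let $X'$ be an independent copy of $X_\sigma$. By (9), the norms of $X_\sigma$ and $X'$ differ by at most $4$. Thus
$$\operatorname{Var}\|X_\sigma\|^2=\tfrac12\mathbb E\big(\|X_\sigma\|^2-\|X'\|^2\big)^2\le8\,\mathbb E\big(\|X_\sigma\|+\|X'\|\big)^2\le32\,\mathbb E\|X_\sigma\|^2.$$
The variance of $Z_\sigma$ is therefore at most
$$3\Big(\mathbb E\|X_\sigma\|^2+\|Y_\sigma\|^2+\tfrac{32}{144}\mathbb E\|X_\sigma\|^2\Big)+\mathbb E\|X_\sigma\|^2\le5\,\mathbb E\|X_\sigma\|^2+3\|Y_\sigma\|^2.$$
In the notation of Lemma 5, this shows $W\le15(V+U)$. Apply the lemma with $b=360\sqrt2$. With probability at least $3/4$,
$$\sqrt2\,\|S\|\le14400+(V+U)/24.$$
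On this event, (12) gives $Q\le14412\,\mu R^2/M\le\mu R^2/8$. ∎

## 5 Complexity Analysis: Total Work

We can now state and prove the main result.

**Theorem 7.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/3$. Then aS2GD terminates almost surely, and its output is always an $\varepsilon$-solution. Its expected work is
$$O\Big(n\Big[1+\tau(L_{1/2})+H+\log\Big(1+\frac{\Delta_0}\Delta\Big)\Big]\Big),$$
with an absolute implied constant. For $0<\rho<1$, the same bound holds with probability at least $1-\rho$ after adding $O(n\log(1/\rho))$.

*Proof.* **Accuracy.** Initially $\Phi\le2\Delta_0+\Delta\le3\bar\Delta$. By Lemma 4, $\Phi$ never increases, and $T$ full steps in stage $T$ multiply it by at most $\varepsilon/3$. So the output is an $\varepsilon$-solution.

**All queries lie in $\mathcal B$.** Let $r=\sqrt{18\bar\Delta/\mu}$. The bound $\Phi\le3\bar\Delta$ gives $\|w-w^*\|\le r$ by strong convexity, and $\|z-w^*\|+R\le r$ by Cauchy–Schwarz. Hence all points $\bar w^t$ and $x_i^t$ are within distance $r$ of $w^*$.

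A probe point $x'$ is used only after Check$(i,x,y)$ has passed, so $\|x'-x\|\le\|x-y\|/2\le r$. Since $2r\le9\sqrt{\bar\Delta/\mu}$, every query lies in $\mathcal B$. In particular, a violation by $i$ can occur only if
$$K_i^2\Lambda<L_i.\tag{13}$$

**The last stage.** For $L>0$, the inequality $\Lambda\ge L$ is equivalent to
$$\frac{\log(3/\varepsilon)}T\le\log\Big(1+\frac1{800}\sqrt{\frac{n\mu}L}\Big).$$
By concavity of the logarithm and $\log(3/\varepsilon)\le2\ell$, this holds whenever $T\ge1600\,\tau(L)$.

Let $T^*$ be the least power of two with $T^*\ge1600\max\{\tau(L_{1/2}),H+1\}$, and suppose that stage $T^*$ is reached. Then $\Lambda\ge L_{1/2}$. Also, $L_i>\Lambda$ implies $\tau(L_i)>H+1$, which is possible for at most $H$ indices.

By (13), only these indices have their rates raised, and never above $\max\{2\sqrt{L_i/\Lambda},\ m/(4T^*)\}$. Thus, throughout the stage,
$$\sum_iK_i\le n+2n\sqrt{L_{1/2}/\Lambda}+\frac{Hm}{4T^*}\le3n+\frac m4\le m.$$
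So no later stage is started.

**Counting epochs.** Call an epoch *decisive* if it is accepted or reports a violation. In stage $T$, each violation increases $\sum_iK_i$ by at least $m/(8T)$. The stage therefore has at most $8T$ violations. It also has at most $T$ full steps.

To count short steps, consider the ratio $\mu R^2/(4\Phi)$, which never exceeds $1$. Initially it is at least $\Delta/(2\Delta_0+\Delta)$. By Lemma 4, a short step multiplies it by at least $2$, and a full step by at least $1/2$. Hence, at all times,
$$\#\text{short}\le\#\text{full}+\log_2(1+2\Delta_0/\Delta).\tag{14}$$

Summing over the stages, there are at most $N^*=20T^*+\log_2(1+2\Delta_0/\Delta)$ decisive epochs. By Theorem 6, each epoch is decisive with conditional probability at least $3/4$. The expected number of epochs is therefore at most $4N^*/3$. A Chernoff bound gives $O(N^*+\log(1/\rho))$ epochs with probability at least $1-\rho$. Each epoch costs less than $56n$. ∎

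We add three comments.

1. **Choosing $\Delta$.** Let $g^0=\nabla P(w^0)\ne0$. Try $t=\frac1\mu,\frac1{2\mu},\dots$ until $\langle\nabla P(w^0-tg^0),g^0\rangle\ge\frac12\|g^0\|^2$, and set $\Delta=\frac t2\|g^0\|^2$. Convexity gives $\Delta\le\Delta_0$.

   The test passes for $t\le1/(2\bar L)$, because the trial point then lies in $\mathcal B$. So the final $t$ is at least $1/(4\bar L)$, and $\Delta_0\le\|g^0\|^2/(2\mu)\le4\bar\kappa\Delta$. At an additional cost $O(n\log2\bar\kappa)$, the method thus returns a point with
$$P(w)-P(w^*)\le\varepsilon\big(P(w^0)-P(w^*)\big).$$

2. **Asymptotic rate.** Suppose the $f_i$ are twice continuously differentiable. Run the method to accuracy $1/\ell$, and restart it from the output with accuracy $\varepsilon$, choosing $\Delta$ as above both times.

   As $\varepsilon\to0$, the first run costs $o(\ell)$, the ball $\mathcal B$ of the second run shrinks to $w^*$, and $nH\le n^2$. The expected work divided by $\ell$ therefore has limit superior
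$$O\Big(n+\sum_i\sqrt{\|\nabla^2f_i(w^*)\|/(n\mu)}\Big).$$

3. **Unknown $\mu$.** Suppose $\Delta\ge\Delta_0$ and the $L_i$ are global constants. For any $x\ne y$, the number $\nu=\|\nabla P(x)-\nabla P(y)\|/\|x-y\|$ lies in $[\mu,\bar L]$. Run aS2GD with $\nu,\nu/2,\dots$ in place of $\mu$, abandoning a run if its short steps exceed its full steps by two.

   The bounds on violations and full steps then need no strong convexity. By (14), a run whose parameter is at most $\mu$ is never abandoned. So all outputs are $\varepsilon$-solutions after expected work $O(\log2\bar\kappa)$ times (6), although the method cannot recognize that moment.

## 6 Lower Bound

In this section, a query $(i,x)$ returns both $f_i(x)$ and $\nabla f_i(x)$. The algorithm may choose its queries and its output in any way.

**Theorem 8.** Let $0<\varepsilon\le1/16$, $\Delta>0$ and $L_1\ge\dots\ge L_n\ge2\mu$. Consider all problems (1), in all dimensions, such that:

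- $w^0=0$ and $\Delta_0\le\Delta$;
- every $f_i$ is $\mu$-strongly convex;
- for some permutation $\pi$, each $f_{\pi(i)}$ is $L_i$-smooth on $\mathbb R^d$.

Suppose a randomized algorithm is given $\mu,\Delta,\varepsilon,L_1,\dots,L_n$, but not $\pi$. If it makes at most $N$ queries and returns an $\varepsilon$-solution with probability at least $2/3$ on every such problem, then
$$N\ge\max\Big\{\frac12\sum_i\Big\lceil\frac{\tau(L_i)}{40}\Big\rceil,\ \frac{nH}{320}\Big\}.$$

The first bound comes from the usual argument with independent chains and is included for completeness. The second is the cost of not knowing $\pi$.

*Proof.* **Step 1: chains.** Put $\mu'=5\mu/4$. A *chain* has a smoothness level $L'\ge2\mu$, a length $1\le J\le\lceil\tau(L')/40\rceil$, a weight $\Delta'>0$, and orthonormal vectors $v_1,\dots,v_J$.

Define $q\in(0,1)$ by $(1-q)^2/q=20n\mu/L'$. Then
$$q^{-1/2}\le1+\sqrt{20n\mu/L'}\le\big(1+\sqrt{n\mu/L'}\big)^5,$$
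and therefore
$$q^{2(J-1)}\ge\sqrt\varepsilon\ge4\varepsilon.\tag{15}$$

Let $\zeta_j(x)=\langle v_j,x\rangle$ for $j<J$, and $\zeta_J(x)=\sqrt{1-q}\,\langle v_J,x\rangle$. Choose $G>0$ with $G^2(1-q)=2\mu'\Delta'$. For $0\le\delta\le1$ and $\theta(x)=\sqrt{1+\|x\|^2}$, the *links* of the chain are
$$\phi_1=-nG\zeta_1,\qquad\phi_j=\frac{L'}{32}\big(\zeta_{j-1}-\zeta_j-2\delta\theta\big)_+^2\quad(2\le j\le J).$$

An instance consists of chains in mutually orthogonal subspaces, with total weight $3\Delta/4$. Each link is held by one component, and each component holds links from at most one chain. We let $f_i$ be $\frac{\mu'}2\|x\|^2$ plus the links it holds.

To verify smoothness, put $a_j=\nabla(\zeta_{j-1}-\zeta_j)$. Then $\|a_j\|\le\sqrt2$ and $\sum_ja_ja_j^\top\preceq4I$. Each link has a locally Lipschitz gradient. For $j\ge2$, its Hessian is almost everywhere either zero or, where the bracket $A$ is positive, equal to
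$$\frac{L'}{16}\Big[(a_j-2\delta\nabla\theta)(a_j-2\delta\nabla\theta)^\top-2\delta A\nabla^2\theta\Big].$$
Since $\|\nabla\theta\|\le1$, $\|\nabla^2\theta\|\le1/\theta$ and $A\le\sqrt2\,\theta$, this matrix is within $L'\delta$ of $\frac{L'}{16}a_ja_j^\top$ in operator norm.

If $JL'\delta\le\mu/4$, a component holding links of this chain therefore has Hessian between $\mu I$ and $(\frac32\mu+\frac14L')I\preceq L'I$ almost everywhere. It is $\mu$-strongly convex and $L'$-smooth. A component holding no link is $2\mu$-smooth.

**Step 2: the last vectors are needed.** For $\delta=0$, the function $P$ separates over the chains and the orthogonal complement of their subspaces. On the subspace of one chain it equals
$$\frac{\mu'}2\Big(\sum_{j<J}\zeta_j^2+\frac{\zeta_J^2}{1-q}\Big)-G\zeta_1+\frac{\mu'q}{2(1-q)^2}\sum_{j=2}^J(\zeta_{j-1}-\zeta_j)_+^2.$$
Its gradient vanishes at $\zeta_j=G(1-q)q^{j-1}/\mu'$, where its value is $-\Delta'$. By $\mu'$-strong convexity and (15), a point with $\langle v_J,x\rangle=0$ has suboptimality at least $q^{2(J-1)}\Delta'\ge4\varepsilon\Delta'$ on this chain.

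Taking $\delta>0$ changes $P(x)$ by $O(\delta(1+\|x\|^2))$, and the set $\{P\le0\}$ lies in a fixed ball. Neither the implied constant nor the radius depends on $d$, $\delta$, the vectors or the assignment of links. We may thus fix $\delta>0$, independently of $d$, so small that the smoothness bounds hold, $\Delta_0\le\Delta$, and the following is true:

> (∗) If the chains satisfying $|\langle v_J,x\rangle|\le\delta\|x\|$ have total weight at least $3\Delta/8$, then $x$ is not an $\varepsilon$-solution.

Indeed, the lower bound on the suboptimality of such points tends to at least $\frac32\varepsilon\Delta$ as $\delta\to0$.

**Step 3: links are discovered in order.** Let $J_{\rm tot}$ be the total length of the chains. Draw all their vectors as a uniformly random orthonormal system in $\mathbb R^d$, independently of the assignment.

Consider an idealized run in which each chain has a counter $r$, initially $0$. If the queried component holds link $r+1$, the counter increases by one and the corresponding vector is *revealed*. The answer is then computed with all links of index above the counter omitted. A chain is *finished* when $r=J$.

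In this run, each vector can be drawn at the moment it is revealed. Given the past, an unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-J_{\rm tot}$. By Chebyshev's inequality and a union bound, with probability at least
$$1-\frac{(N+1)J_{\rm tot}}{\delta^2(d-J_{\rm tot})},$$
every query point and the output satisfy $|\langle v,x\rangle|\le\delta\|x\|$ for all vectors $v$ not yet revealed. Choose $d$ so that this probability exceeds $9/10$.

On this event the real and idealized runs coincide. To see this, let $r$ be the counter before a query. Any omitted link held by the queried component has index $j\ge r+2$. Both $v_{j-1}$ and $v_j$ are then unrevealed, so this link vanishes in a neighborhood of the query point.

By (∗), the algorithm fails on this event whenever the unfinished chains carry at least half of the total weight.

**Step 4: independent chains.** Give component $i$ an entire chain with $L'=L_i$, length $J_i=\lceil\tau(L_i)/40\rceil$ and weight proportional to $J_i$. The finished chains have total length at most $N$. If $N\le\frac12\sum_iJ_i$, they carry at most half of the weight. The algorithm then fails with probability at least $9/10$, a contradiction.

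**Step 5: one scattered chain.** Let $H\ge1$. Take a single chain with $L'=L_H$ and $J=\lceil H/40\rceil$, which is allowed because $\tau(L_H)\ge H$. Assign its links to distinct components by a uniformly random injection. Since $J\le H$, the instance belongs to the class.

Condition on the algorithm's randomness, the vectors, and the holders of links $1,\dots,r$. This determines the idealized run until the counter reaches $r$. It also determines the components queried afterwards, for as long as they miss link $r+1$.

The holder of link $r+1$ is uniform among $n-r\ge n/2$ components. So with conditional probability at least $1/2$, the first $\lfloor n/4\rfloor$ of these queries all miss it. Call $r$ *slow* in that case, counting queries that are never made as misses.

The number of slow values $r\in\{0,\dots,J-1\}$ stochastically dominates a Binomial$(J,1/2)$ variable. It is therefore at least $J/2$ with probability at least $1/2$. Finishing the chain then takes more than $nJ/8\ge nH/320$ queries. If $N\le nH/320$, the algorithm fails with probability at least $\frac12-\frac1{10}>\frac13$, again a contradiction. ∎

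By Markov's inequality, Theorem 8 also bounds the expected work of a method that is always correct. To compare it with (6), we use (5) and distinguish three cases.

- If $L_{1/2}\ge n\mu$, then $n\tau(L_{1/2})\le2\ell\sum_i\sqrt{L_i/(n\mu)}\le2\sum_i\tau(L_i)$.
- If $L_{1/2}\le n^{1-c}\mu$ with $0<c\le1$, then $\tau(L_{1/2})\le\tau(\mu)/c\le\tau(L_i)/c$ for every $i$.
- In the remaining case, $\tau(L_{1/2})\le2\ell\le2\log(1+\sqrt n)\,\tau(L_i)$ for every $i$.

This proves item 3 of Section 3. The next statement proves item 4.

**Corollary 9.** Let $\varepsilon\le1/16$ and $\bar\kappa\ge\max\{n,4\}$. Over problems whose unknown smoothness constants have mean at most $\bar\kappa\mu$, the optimal expected work is
$$\Theta\big(\sqrt{n\bar\kappa}\,\ell+n\bar\kappa^{1/3}\ell^{2/3}\big).$$

*Proof.* If $H\ge1$, the $H$-th largest constant is at most $n\bar\kappa\mu/H$. By (5), $H\le\ell(1+\sqrt{\bar\kappa/H})$, and hence $H\le2\ell+(4\bar\kappa\ell^2)^{1/3}$. The upper bound follows from (6), and it absorbs the start-up cost.

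For the lower bound, equal constants give $\Omega(\sqrt{n\bar\kappa}\,\ell)$. This term dominates when $\bar\kappa\ell^2\ge n^3$. Otherwise let $k=\lfloor(\bar\kappa\ell^2/2)^{1/3}\rfloor$, so that $1\le k\le n$. Take $k$ constants equal to $n\bar\kappa\mu/(2k)$ and the rest equal to $\bar\kappa\mu/2$. Their mean is at most $\bar\kappa\mu$, and (5) gives $H\ge k$. Now apply Theorem 8. ∎

## 7 Conclusion

We have shown that a semi-stochastic method can learn its own sampling rates. The price of not knowing the smoothness constants is of order $H$ passes over the data, and every randomized method must pay it in sufficiently high dimension.

Some questions remain. The upper and lower bounds can differ by a logarithmic factor when $L_{1/2}$ is slightly below $n\mu$, and our treatment of unknown $\mu$ also loses a logarithm. As written, aS2GD stores $O(n)$ vectors, whereas S2GD stores $O(1)$. Finally, the numerical constants in the proofs are large, and we have not tested the method experimentally.
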